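# GGM knockoff filter: A Short Proof of False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the GGM knockoff filter of Li and Maathuis controls the graph-wise false discovery rate in finite samples. The existing proof depends on two constants, $1.93$ and $102$, each certified by enumerating initial paths of a random walk and integrating numerically. We derive both by hand. The runs of positive null statistics are dominated by integer parts of exponential variables, and the largest running average of standard exponentials has mean $\pi^2/6$. Averaging out the fractional parts gives a closed-form bound below $1.93$, and the second constant follows from the first in one line. The procedure, its constants and its assumptions are unchanged. The argument also covers the modified FDR and sample-splitting-recycling.

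## 1 Introduction

A Gaussian graphical model records the conditional dependences of a random vector $X\sim\mathcal N_p(0,\Omega^{-1})$. Its nodes are the elements of $[p]=\{1,\dots,p\}$, and its edge set $E$ consists of the pairs $\{i,j\}$, $i\ne j$, with $\Omega_{ij}\neq0$. An estimate $\widehat E$, with false edges $\widehat F=\widehat E\setminus E$, controls the false discovery rate (Benjamini and Hochberg, 1995) at level $q$ if
$$
\mathrm{FDR}=\mathbb E\left[\frac{|\widehat F|}{|\widehat E|\vee1}\right]\le q. \tag{1}
$$

Li and Maathuis (2021) achieved (1) in finite samples with the GGM knockoff filter. This method computes the fixed-X knockoff statistics of Barber and Candès (2015) at every node and then chooses all $p$ thresholds jointly. A threshold chosen in this way need not be a stopping time for the statistics of its own node, so the usual knockoff martingale argument is unavailable. One has to bound an expected supremum over all thresholds instead.

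That bound is the hard part of the proof. Katsevich and Sabatti (2019, Lemma 3) obtained it, with the constant $1.93$, for their multilayer knockoff filter. Their method conditions on the first $k_0$ steps of a random walk and bounds the remainder through the root of a transcendental equation. The result is a sum of integrals over $2^{k_0}$ paths, which is evaluated numerically. Li and Maathuis import this constant and carry out a second such computation to obtain $102$. Later work based on e-values (Ren and Barber, 2024) removes the factor $1.93$ from multilayer testing (Gablenz and Sabatti, 2025). It does so by changing the selection rule, and therefore does not prove the guarantee for the original filter.

In this paper we replace both computations. First, we obtain $1.93$ by comparing geometric variables with exponential ones, for which the corresponding supremum has an explicit law. Second, we observe that $102$ needs no separate analysis, because $100+1.93<102$. We have not found either step in the literature.

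The other ingredients are known, and we reprove them so that nothing is hidden. The sign symmetry is due to Barber and Candès (2015, 2019). The reduction to node-wise suprema is that of Li and Maathuis, following Katsevich and Sabatti. Counting positive signs before a given negative sign is the device of Janson and Su (2016). The law of the largest exponential average, including its mean, is given by Cheliotis and Papadatos (2019).

Section 2 recalls the filter. Section 3 explains the comparison and states the main theorem. Section 4 treats sample-splitting-recycling, and Section 5 concludes. Appendix A contains all proofs.

## 2 Recap: The GGM knockoff filter

Let $\boldsymbol X\in\mathbb R^{n\times p}$ have i.i.d. $\mathcal N_p(0,\Omega^{-1})$ rows, where $n\ge2p$. Write $\boldsymbol X^{(i)}$ for column $i$ and $\boldsymbol X^{(-i)}$ for the matrix of the other columns. The null set of node $i$ is $N_i=\{j\ne i:\Omega_{ij}=0\}$.

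### 2.1 Node-wise knockoffs and feature statistics

For node $i$, the filter builds a knockoff matrix $\widetilde{\boldsymbol X}^{(-i)}$ from $\boldsymbol X^{(-i)}$, possibly using randomness independent of the data. The augmented matrix $B=[\boldsymbol X^{(-i)}\ \widetilde{\boldsymbol X}^{(-i)}]$ satisfies
$$
B^TB=\begin{pmatrix}\Sigma&\Sigma-\operatorname{diag}\{s\}\\ \Sigma-\operatorname{diag}\{s\}&\Sigma\end{pmatrix}, \tag{2}
$$
where $\Sigma$ is the Gram matrix of $\boldsymbol X^{(-i)}$ and $s$ is a non-negative vector. Both the equicorrelated and the SDP construction have this form. The assumption $n\ge2p$ serves only to make the construction possible.

With $y=\boldsymbol X^{(i)}$, the filter then computes statistics $W^{(i)}=(W^{(i)}_j)_{j\ne i}$ by any rule with the following two properties.

- *Sufficiency:* $W^{(i)}=f(B^TB,B^Ty)$ for some function $f$.
- *Antisymmetry:* exchanging variable $j$ with its knockoff in $B$ negates $W^{(i)}_j$ and leaves the other entries unchanged.

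Standardizing the design multiplies each variable and its knockoff by a common factor determined by $\boldsymbol X^{(-i)}$. This commutes with exchanges and affects nothing below.

**Definition 2.1 (Sign-flip property).** A random vector has the sign-flip property on an index set $N$ if, for every fixed $H\subseteq N$, negating the entries in $H$ leaves its law unchanged.

**Lemma 2.1 (Sign-flip property at each node; Barber and Candès, 2015).** For every $i\in[p]$, the vector $W^{(i)}$ has the sign-flip property on $N_i$.

### 2.2 The threshold vector

For $t\in(0,\infty]$, put
$$
V_i^+(t)=\{j:W^{(i)}_j\ge t\},\qquad V_i^-(t)=\{j:W^{(i)}_j\le -t\}.
$$
A threshold vector $T=(T_1,\dots,T_p)$ defines an edge set $\widehat E(T)$. The AND rule includes $\{i,j\}$ if both $j\in V_i^+(T_i)$ and $i\in V_j^+(T_j)$ hold. The OR rule includes it if at least one holds. Set $\rho=2$ for AND and $\rho=1$ for OR.

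The remaining inputs are a level $q\in[0,1]$, a switch $\delta\in\{0,1\}$ and a pair
$$
(a,c_a)\in\{(1,\,1.93),\ (0.01,\,102)\}. \tag{3}
$$
Letting each $T_i$ range over $+\infty$ and the nonzero values $|W^{(i)}_j|$, the filter maximizes $|\widehat E(T)|$ subject to
$$
\frac{\delta a+|V_i^-(T_i)|}{|\widehat E(T)|\vee1}\le\frac{\rho q}{c_ap}\qquad\text{for all }i\in[p]. \tag{4}
$$
It returns $\widehat E=\widehat E(\widehat T)$ for a maximizer $\widehat T$, or $\widehat E=\emptyset$ if no vector is feasible. We use only that a nonempty output satisfies (4).

The choice $\delta=1$ targets the FDR. The choice $\delta=0$ targets
$$
\mathrm{mFDR}=\mathbb E\left[\frac{|\widehat F|}{|\widehat E|+ac_ap/(\rho q)}\right], \tag{5}
$$
where the denominator is read as $+\infty$ if $q=0$.

## 3 Error control through exponential averages

### 3.1 Obtaining the constants

The constraints (4) bound the error proportion by $q/c_a$ times the average over nodes of
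$$
R_i(a)=\sup_{t>0}\frac{|V_i^+(t)\cap N_i|}{a+|V_i^-(t)\cap N_i|}.
$$
So the task is to show that $\mathbb E R_i(a)\le c_a$.

Read the null statistics of node $i$ in order of decreasing magnitude. Their signs are fair coin tosses. In an infinite sequence of such tosses, the numbers of plus signs between successive minus signs are independent geometric variables, and their largest running average dominates $R_i(1)$. The same quantity for exponential variables is known exactly. Throughout, $L=\log2$ and $\bar x_k=(x_1+\dots+x_k)/k$.

**Lemma 3.1 (Exponential averages; Cheliotis and Papadatos, 2019).** Let $\xi_1,\xi_2,\dots$ be i.i.d. with $\mathbb P(\xi_k>x)=2^{-x}$ for $x\ge0$, and let $Z=\sup_{k\ge1}\bar\xi_k$. Then
$$
\mathbb E Z=\frac{\pi^2}{6L}\qquad\text{and}\qquad \mathbb P(Z\le2)=\frac12 .
$$

The integer part of $\xi_k$ has the geometric law we need. Its fractional part is independent noise with mean $1/L-1$. By Jensen's inequality, the largest geometric average therefore has mean at most
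$$
\frac{\pi^2}{6L}-\Big(\frac1L-1\Big)=1.9304\ldots
$$
This exceeds $1.93$ by less than $0.0005$. However, Jensen's inequality is strict whenever two geometric averages tie for the maximum, and accounting for one such tie is enough.

**Lemma 3.2 (Geometric averages).** Let $G_1,G_2,\dots$ be i.i.d. with $\mathbb P(G_k=g)=2^{-g-1}$ for $g=0,1,\dots$, and let $M=\sup_{k\ge1}\bar G_k$. Then
$$
\mathbb E M\le\kappa:=\frac{129}{128}+\frac1L\Big(\frac{\pi^2}{6}-\frac{515}{512}\Big)<1.93 .
$$

For general $a$, we separate the first run, which contributes at most $1/a$ in expectation.

**Proposition 1 (Closed-form constants).** If $W^{(i)}$ has the sign-flip property on $N_i$, then
$$
\mathbb E R_i(1)\le\kappa\qquad\text{and}\qquad\mathbb E R_i(a)\le\frac1a+\kappa\quad\text{for every }a>0.
$$
In particular, $\mathbb E R_i(a)\le c_a$ for both pairs in (3).

### 3.2 Finite sample FDR and mFDR guarantees

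Proposition 1 yields the main theorem of Li and Maathuis together with its mFDR counterpart.

**Theorem 3.1 (Graph-wise error control; Li and Maathuis, 2021).** Let $\boldsymbol X$ have $n\ge2p$ i.i.d. $\mathcal N_p(0,\Omega^{-1})$ rows, and let $q\in[0,1]$. Run the GGM knockoff filter with any knockoffs and statistics as in Section 2.1, with either pair in (3), and with either the AND or the OR rule. Then $\mathrm{FDR}\le q$ if $\delta=1$, and $\mathrm{mFDR}\le q$ if $\delta=0$.

## 4 Extension to sample-splitting-recycling

Li and Maathuis also let the data choose the hyperparameters, by adapting the recycling idea of Barber and Candès (2019). The rows are split at random, independently of their values, into $\boldsymbol X_1$ with $\lfloor n/2\rfloor$ rows and $\boldsymbol X_2$ with the rest. The pair $(a,c_a)$, the knockoff construction, the function $f$ and the value of $\rho$ are selected using $\boldsymbol X_1$ and independent randomness. The filter is then run with
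$$
B=\begin{pmatrix}B_1\\B_2\end{pmatrix}
=\begin{pmatrix}\boldsymbol X_1^{(-i)}&\boldsymbol X_1^{(-i)}\\ \boldsymbol X_2^{(-i)}&\widetilde{\boldsymbol X}_2^{(-i)}\end{pmatrix},
\qquad
y=\begin{pmatrix}y_1\\y_2\end{pmatrix}=\begin{pmatrix}\boldsymbol X_1^{(i)}\\ \boldsymbol X_2^{(i)}\end{pmatrix}
$$
at node $i$, where $\widetilde{\boldsymbol X}_2^{(-i)}$ is a knockoff matrix for $\boldsymbol X_2^{(-i)}$.

**Theorem 4.1 (Error control with recycling; Li and Maathuis, 2021).** Let $\boldsymbol X$ have $n\ge4p$ i.i.d. $\mathcal N_p(0,\Omega^{-1})$ rows, and let $q\in[0,1]$. The recycled filter has $\mathrm{FDR}\le q$ if $\delta=1$. If $\delta=0$, it has $\mathrm{mFDR}\le q$, where the selected values of $a$, $c_a$ and $\rho$ are used inside the expectation (5).

## 5 Discussion

The only numerical facts about transcendental constants that the proof needs are $\pi^2<9.87$ and $\log2>0.6931$. Since Proposition 1 assumes nothing beyond the sign-flip property, it also gives a computer-free derivation of the factor $1.93$ for the multilayer knockoff filter.

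We have not tried to optimize the bounds. For values of $a$ between the two in (3), the bound $1/a+\kappa$ can be cruder than what numerical integration gives. Any other constant with $\mathbb E R_i(a)\le c_a$ can be used in the proof of Theorem 3.1 without change. It would be interesting to know whether $\mathbb E M$ itself has a closed form.

## References

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics* 43(5), 2055–2085.

Barber, R. F. and E. J. Candès (2019). A knockoff filter for high-dimensional selective inference. *The Annals of Statistics* 47(5), 2504–2537.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B* 57(1), 289–300.

Cheliotis, D. and N. Papadatos (2019). On sequential maxima of exponential sample means, with an application to ruin probability. *Electronic Communications in Probability* 24, 1–7. arXiv:1906.09377.

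Gablenz, P. and C. Sabatti (2025). Catch me if you can: signal localization with knockoff e-values. *Journal of the Royal Statistical Society, Series B* 87. arXiv:2306.09976.

Janson, L. and W. Su (2016). Familywise error rate control via knockoffs. *Electronic Journal of Statistics* 10(1), 960–975.

Katsevich, E. and C. Sabatti (2019). Multilayer knockoff filter: Controlled variable selection at multiple resolutions. *The Annals of Applied Statistics* 13(1), 1–33.

Li, J. and M. H. Maathuis (2021). GGM knockoff filter: False discovery rate control for Gaussian graphical models. *Journal of the Royal Statistical Society, Series B* 83. arXiv:1908.11611.

Ren, Z. and R. F. Barber (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *Journal of the Royal Statistical Society, Series B* 86. arXiv:2205.15461.

---

# Supplementary material

## A Technical details

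### A.1 Proof of Lemma 2.1

Condition on $B$. Then $y\sim\mathcal N_n(Bb,\sigma^2I)$, where $\sigma^2=1/\Omega_{ii}$ and $b$ has entry $-\Omega_{ij}/\Omega_{ii}$ at variable $j$ and entry $0$ at every knockoff. With $K=B^TB$, this gives $B^Ty\sim\mathcal N(Kb,\sigma^2K)$.

Fix $H\subseteq N_i$. Let $S=S^T=S^{-1}$ be the permutation matrix that exchanges the variables in $H$ with their knockoffs. We have $SKS=K$ by (2), and $Sb=b$ because all exchanged entries are zero. Hence $SKb=KSb=Kb$, so the Gaussian vectors $SB^Ty$ and $B^Ty$ have the same mean and covariance. It follows that
$$
f(SKS,SB^Ty)\overset d=f(K,B^Ty)=W^{(i)} .
$$
By antisymmetry, the left side is $W^{(i)}$ with the entries in $H$ negated. Averaging over $B$ completes the proof. ∎

### A.2 Derivation of the constants

Lemma 3.1 is a rescaled consequence of Theorem 1(b) and Remark 2 of Cheliotis and Papadatos (2019), who compute volumes of polytopes. We use the classical gambler's ruin martingale instead.

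**Proof of Lemma 3.1.** Fix $u\in(0,1)$ and put
$$
t=t(u)=\frac{-\log u}{L(1-u)}=\frac1L\sum_{j\ge1}\frac{(1-u)^{j-1}}{j}.
$$
Let $\Pi$ be the Poisson counting process of rate $L$ with interarrival times $\xi_k$. The integer-valued random walk $Y_k=\Pi(kt)-k$ starts at $0$, and its steps are at least $-1$. Since $\bar\xi_k>t$ exactly when $Y_k<0$, we have $Z>t$ exactly when the walk hits $-1$.

Because $\mathbb E u^{\Pi(t)}=e^{-Lt(1-u)}=u$, the process $u^{Y_k}$ is a martingale. Stopped when the walk first hits $-1$, it is bounded by $1/u$. The steps have mean $Lt-1>0$, so $Y_k\to\infty$ almost surely. The stopped martingale therefore converges to $u^{-1}\mathbf 1\{Z>t\}$, and bounded convergence gives
$$
\mathbb P(Z>t(u))=u .
$$
Taking $u=1/2$ shows that $\mathbb P(Z\le2)=1/2$. Since $t(\cdot)$ is continuous and strictly decreasing, $Z$ has the law of $t(\cdot)$ evaluated at a uniform point of $(0,1)$. Thus
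$$
\mathbb EZ=\int_0^1t(u)\,du=\frac1L\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}{6L}. \qquad ∎
$$

**Proof of Lemma 3.2.** Take $G_k=\lfloor\xi_k\rfloor$ and $U_k=\xi_k-G_k$. For $g=0,1,\dots$ and $u\in[0,1]$,
$$
\mathbb P(G_k=g,\ U_k\le u)=2^{-g}-2^{-g-u}=2^{-g-1}\,(2-2^{1-u}).
$$
This is the classical fact that $G_k$ has the stated geometric law and is independent of $U_k$. In particular, $\mathbb EG_k=1$ and $\mu:=\mathbb EU_k=1/L-1$. Write $G$ for the whole sequence $(G_k)$. For every $k$ we have $\mathbb E[Z\mid G]\ge\mathbb E[\bar\xi_k\mid G]=\bar G_k+\mu$, and hence
$$
\mathbb E[Z\mid G]\ge M+\mu. \tag{6}
$$

We improve (6) on the event $A=\{G_1=G_2=M=2\}$, which is determined by $G$. On $A$,
$$
Z\ge\max(\bar\xi_1,\bar\xi_2)=M+U_1+\tfrac12(U_2-U_1)_+ .
$$
So on $A$ we may add $d/2$ to the right side of (6), where
$$
d=\mathbb E(U_2-U_1)_+=\int_0^1\mathbb P(U_1\le u<U_2)\,du=\int_0^1(2-2^{1-u})(2^{1-u}-1)\,du=\frac3{2L}-2 .
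$$

Since $G_k\le\xi_k$, the event $A$ occurs whenever $G_1=2$, $G_2=2$ and all running averages of $\xi_3,\xi_4,\dots$ are at most $2$. These three events are independent, so Lemma 3.1 gives $\mathbb P(A)\ge\frac18\cdot\frac18\cdot\frac12=\frac1{128}$. Taking expectations, we obtain
$$
\mathbb EM\le\mathbb EZ-\mu-\frac d{256}
=\frac{\pi^2}{6L}-\Big(\frac1L-1\Big)-\Big(\frac{3}{512L}-\frac1{128}\Big)=\kappa .
$$
Finally, $\pi^2/6<1.645$ and $L>0.6931$ give
$$
\kappa<1.00782+\frac{0.63915}{0.6931}<1.00782+0.92218=1.93. \qquad ∎
$$

**Proof of Proposition 1.** By the sign-flip property, we may multiply the null entries of $W^{(i)}$ by independent fair signs without changing the law of $R_i(a)$. Do so, and condition on the original vector. List the nonzero null entries by decreasing magnitude, breaking ties by index. Their new signs are independent and fair. Extend them to an infinite sequence of independent fair signs.

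Let $G_1$ be the number of plus signs before the first minus sign. For $k\ge2$, let $G_k$ be the number between the $(k-1)$th and the $k$th minus sign. These variables are distributed as in Lemma 3.2.

The null entries of magnitude at least $t>0$ form an initial segment of the list. If this segment contains exactly $m$ minus signs, it contains at most $G_1+\dots+G_{m+1}$ plus signs. Therefore
$$
R_i(a)\le\sup_{m\ge0}\frac{G_1+\dots+G_{m+1}}{a+m}\le\frac{G_1}{a}+\sup_{m\ge1}\frac{G_2+\dots+G_{m+1}}{m}.
$$
For $a=1$ the middle expression is $M$. For every $a>0$ the last expression has mean $1/a+\mathbb EM$. Lemma 3.2 now gives both bounds. They cover (3), since $\kappa<1.93$ and $100+\kappa<102$. ∎

### A.3 Proof of Theorem 3.1

Suppose first that $q=0$. For $\delta=1$, (4) is infeasible and $\widehat E=\emptyset$. For $\delta=0$, the denominator in (5) is infinite. In both cases the error rate is zero.

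Now let $q>0$, and put
$$
\eta=\frac{\rho q}{c_ap},\qquad D=|\widehat E|+\frac{(1-\delta)a}{\eta}.
$$
The ratios in (1) and (5) vanish when $\widehat E=\emptyset$, so consider the event $\widehat E\ne\emptyset$. There $D$ is the denominator in (1) if $\delta=1$, and the denominator in (5) if $\delta=0$. The constraints (4) read $a+|V_i^-(\widehat T_i)|\le\eta D$.

Each false edge is selected by at least $\rho$ of its two endpoints, and it is null at both. Hence
$$
\rho|\widehat F|\le\sum_{i=1}^p|V_i^+(\widehat T_i)\cap N_i|
\le\sum_{i=1}^pR_i(a)\big(a+|V_i^-(\widehat T_i)|\big)
\le\eta D\sum_{i=1}^pR_i(a).
$$
Divide by $\rho D$ and take expectations. By Lemma 2.1 and Proposition 1, the error rate is at most
$$
\frac{q}{c_ap}\sum_{i=1}^p\mathbb ER_i(a)\le q. \qquad ∎
$$

### A.4 Proof of Theorem 4.1

Condition on the split, on $\boldsymbol X_1$ and on the randomness used to select the hyperparameters. The hyperparameters are then fixed, and $\boldsymbol X_2$ has at least $2p$ i.i.d. $\mathcal N_p(0,\Omega^{-1})$ rows.

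Fix $i$, condition further on $B_2$, and let $S$ be as in Appendix A.1. The argument there shows that $SB_2^TB_2S=B_2^TB_2$ and $SB_2^Ty_2\overset d=B_2^Ty_2$. Moreover, $B_1$ and $y_1$ are fixed, and $B_1S=B_1$. Adding the contributions of the two blocks gives
$$
SB^TBS=B^TB\qquad\text{and}\qquad SB^Ty\overset d=B^Ty .
$$
Sufficiency and antisymmetry now give the sign-flip property of $W^{(i)}$ on $N_i$, and it persists after averaging over $B_2$.

Proposition 1 and the argument of Appendix A.3 therefore apply under the initial conditioning, so the conditional error rate is at most $q$. Taking the expectation completes the proof. ∎
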